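\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{assum}[thm]{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\flow}{f_{\mathrm{low}}}

\title{A Noise Tolerant SQP Algorithm with Optimal Accuracy for Degenerate Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the KKT conditions of an inequality constrained problem can be satisfied when all evaluations contain bounded noise and no regularity is assumed. We give an SQP method that terminates finitely and, for noise level $\epsilon$ and a feasible start, attains a KKT residual of order $\sqrt\epsilon$. If complementarity is weighted by the multipliers, the order is $1/\log(1/\epsilon)$. For constraints with a \L ojasiewicz-type exponent $\theta$, which the method need not know, the orders become $\epsilon^{1/(1+\theta)}$ and $\epsilon^{1-\theta}$. These are cases of a general formula that covers any degree of degeneracy and four separate noise levels. We prove that no algorithm can improve on this formula by more than a constant factor.
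\end{abstract}

\section{Introduction}

When the functions of an optimization problem come from a simulation, their values and derivatives carry errors that repeated evaluation does not remove. Errors in the constraints are especially harmful, because they enter the optimality conditions multiplied by the Lagrange multipliers. If the constraints are degenerate, the multipliers can be arbitrarily large. It is then unclear whether small noise permits a small KKT error at all.

Noise tolerant SQP methods for equality constraints are studied in \cite{OBN,SN,BSZ}. The last two papers allow rank deficient Jacobians, in which case their convergence guarantee concerns the constraint violation. Curtis, Dezfulian and Waechter \cite{CDW} treat inequalities by an interior point method. Hansknecht, Kirches and Manns \cite{HKM} minimize a noisy exact penalty function with a given penalty parameter. Sharifi, Wang and Fazlyab \cite{SWF} assume exact function values and the Mangasarian--Fromovitz constraint qualification (MFCQ).

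The closest work is that of Oztoprak and Byrd \cite{OB}. Let $\epsilon$ be the largest noise level. Their method, rSQP, returns infinitely often to a region where a stationarity measure $\psi_v$ for the constraint violation is $O(\sqrt\epsilon)$ \cite[Theorem 3.8]{OB}. If the multipliers of the noisy and exact QP subproblems are bounded, it also returns infinitely often to a region where an optimality measure $\psi_o+\pi\psi_v$ is $O(\epsilon)$ \cite[Theorem 3.21]{OB}. Without this regularity condition they give no optimality bound.

In this paper we remove the regularity condition and find the best possible accuracy in its absence. This requires a change of algorithm, as an example in Section~\ref{sec:reg} shows. We use two KKT errors: the natural residual $\chi_1$, and a residual $\chi_2$ in which constraint values are weighted by the multipliers. For a feasible start and equal noise levels, the best attainable orders are as follows.
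\begin{center}
\begin{tabular}{lcc}
\hline
Constraints & $\chi_1$ & $\chi_2$\\ \hline
regular ($\theta=0$) & $\epsilon$ & $\epsilon$\\
degenerate with exponent $\theta\in(0,1)$ & $\epsilon^{1/(1+\theta)}$ & $\epsilon^{1-\theta}$\\
arbitrary & $\sqrt\epsilon$ & $1/\log(1/\epsilon)$\\ \hline
\end{tabular}
\end{center}
One run of our algorithm attains all applicable bounds (Theorem~\ref{thm:opt}), and none can be improved (Theorem~\ref{thm:minimax}). The last two rows, and the general formula behind them, are the main contribution. We also obtain $\psi_v=O(\epsilon)$ from any start (Theorem~\ref{thm:feas}), and a sharper bound on $\psi_o+\pi\psi_v$ (Corollary~\ref{cor:psio}).

Several ingredients come from earlier work. The subproblem is an $\ell_\infty$ penalty QP \cite{Fl}. Its relaxation is related to $\epsilon$-active sets \cite{Zo} and to the optimistic feasibility of \cite{BSZ}. The acceptance test combines the relaxed Armijo rule \cite{BBN,OBN} with a reference value, as in the watchdog technique \cite{CPLP}. The use of a feasible start in place of a constraint qualification is known for noise-free penalty methods \cite{LMX,GG}. The two errors are modeled on the AKKT and CAKKT conditions \cite{AHM,AMS}, and \cite{AMS} already uses a \L ojasiewicz inequality to control complementarity. The lower bounds follow the standard method of indistinguishable instances; see \cite{JLGJ} for hidden oscillations and \cite{Lo} for shifted constraint values.

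Section 2 states the assumptions and the algorithm, and Section 3 contains the analysis. Section 4 proves the lower bounds.

\section{An SQP Algorithm with Decreasing Penalties}

The problem is
\begin{equation}\label{eq:nlp}
\min_{x\in\R^n} f(x)\quad\text{subject to}\quad c_i(x)\le0,\quad i=1,\dots,m.
\end{equation}
We write $g=\nabla f$, and $J$ for the matrix with columns $J_i=\nabla c_i$. A tilde marks a noisy evaluation. The norm $\|\cdot\|$ is Euclidean, and $[t]_+=\max\{t,0\}$.

\begin{assum}[Problem]\label{as:p}\
\begin{enumerate}
\item The gradients of $f$ and of each $c_i$ are Lipschitz continuous with constants $L_f$ and $L_c$. We set $L=L_f+L_c$.
\item $f\ge\flow$ and $\|g\|\le G$ on $\R^n$.
\item Every evaluation satisfies
\[
|\tilde f-f|\le\epsilon_f,\quad \|\tilde g-g\|\le\epsilon_g,\quad |\tilde c_i-c_i|\le\epsilon_c,\quad \|\tilde J_i-J_i\|\le\epsilon_J,
\]
where $\epsilon_f,\epsilon_g\le1$, $\epsilon_J>0$ and $\nu:=\epsilon_c+\epsilon_J\le\frac14$.
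\end{enumerate}
\end{assum}

The errors may be adversarial and may change between calls. The upper limits on the noise levels can be met by scaling $f$ and $c$. Apart from this normalization and the choice of a positive bound $\epsilon_J$, the assumptions follow from those of \cite{OB}.

\subsection{Definitions}

\paragraph{Constraint violation.}
Put $c_0=\tilde c_0=0$ and $J_0=\tilde J_0=0$; these are not counted among the entries of $c$ and $J$. Let $v=\max_{0\le i\le m}c_i$ and $\tilde v=\max_{0\le i\le m}\tilde c_i$, so that $|\tilde v-v|\le\epsilon_c$. For a fixed $\Delta>0$, the stationarity measure of \cite{OB} for the violation is
\[
\psi_v(x)=v(x)-\min_{\|d\|\le\Delta}\ \max_{0\le i\le m}\{c_i(x)+J_i(x)^Td\}.
\]

\paragraph{Merit function.}
Let $\phi_\pi=f+\pi v$ and $\tilde\phi_\pi=\tilde f+\pi\tilde v$. The associated noise levels in values and in derivatives are
\[
\epsilon_R(\pi)=\epsilon_f+\pi\epsilon_c,\qquad E(\pi)=\epsilon_g+\pi\epsilon_J .
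\]
In particular $|\tilde\phi_\pi-\phi_\pi|\le\epsilon_R(\pi)$.

\paragraph{KKT errors.}
With all functions evaluated exactly at $x$, define
\begin{align*}
\chi_1(x)&=\inf_{\lambda\ge0}\big\{\|g+J\lambda\|+\|\min\{\lambda,-c\}\|_\infty\big\},\\
\chi_2(x)&=\inf_{\lambda\ge0}\big\{\|g+J\lambda\|+(1+\|\lambda\|_1)v+\lambda^T[-c]_+\big\}.
\end{align*}
Both errors are at least $v(x)$, and both vanish exactly at KKT points. Neither is divided by the size of $\lambda$. The expression in $\chi_2$ dominates the familiar residual $\|g+J\lambda\|+v+\sum_i\lambda_i|c_i|$, and equals it when $m=1$.

\paragraph{Degree of degeneracy.}
Let
\[
M(x)=\{\mu\in\R^m:\ \mu\ge0,\ \|\mu\|_1\le1,\ \mu^Tc(x)\ge v(x)/2\}.
\]

\begin{Def}
A nondecreasing function $\omega:(0,\infty)\to[0,1]$ is a \emph{profile} of \eqref{eq:nlp} up to level $\bar v\in(0,\infty]$ if
\[
\|J(x)\mu\|\ge\omega(v(x))\quad\text{whenever } 0<v(x)\le\bar v\text{ and }\mu\in M(x).
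\]
The problem has \emph{exponent} $\theta\in[0,1)$ up to level $\bar v$ if $\gamma\min\{t,1\}^\theta$ is such a profile for some $\gamma\in(0,1]$.
\end{Def}

Every problem has the profile $\omega\equiv0$, so having a profile is no restriction. For $0<\eta\le\frac14$, with division by zero giving $+\infty$, set
\begin{align*}
A_1(\eta)&=\min\Big\{\sqrt\eta,\ \inf_{t>0}\Big(t+\frac{\eta}{\omega(t)}\Big)\Big\},&
A_2(\eta)&=\min\Big\{\frac1{\log_2(1/\eta)},\ \inf_{t>0}\frac{t+\eta}{\omega(t)}\Big\}.
\end{align*}
For $j=1,2$ these functions satisfy
\begin{equation}\label{eq:A}
A_j(\eta)\ge\eta,\qquad A_j(a\eta)\le aA_j(\eta)\quad(a\ge1,\ a\eta\le\tfrac14).
\end{equation}
For the logarithmic term, the second inequality follows from $1+\frac12\log_2a\le a$. For exponent $\theta$, the choices $t=\eta^{1/(1+\theta)}$ and $t=\eta$ are optimal up to constants. Hence
\begin{equation}\label{eq:power}
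A_1(\eta)=\Theta(\eta^{1/(1+\theta)}),\qquad A_2(\eta)=\Theta(\eta^{1-\theta}).
\end{equation}

\subsection{Algorithm Description}

Algorithm~\ref{alg} uses the four noise levels and a lower bound $\sigma_n>0$ on the eigenvalues of the matrices $H_k$ that it chooses. It does not use $L$, $G$, $\flow$ or a profile.

\begin{algorithm}[ht]
\caption{Noise Tolerant SQP with Decreasing Penalties}\label{alg}
\begin{enumerate}
\item \textit{[Initialize.]} Given $x_0$, set $N=\lfloor\log_2(1/\nu)\rfloor$, $\pi_0=2^N$, $\alpha_0=1$, $U_0=\infty$, $k=0$.
\item \textit{[Compute relaxation.]} Evaluate $\tilde f,\tilde c,\tilde g,\tilde J$ at $x_k$. Set
\[
r_i=[\tilde v-\tilde c_i-2\epsilon_c]_+\ \ (0\le i\le m),\qquad R_k=\min\{U_k,\ \tilde\phi_{\pi_k}(x_k)+\epsilon_R(\pi_k)\}.
\]
\item \textit{[Compute direction.]} Let $(d_k,z_k)$ solve
\begin{equation}\label{eq:qp}
\min_{d,z}\ \tilde g^Td+\pi_k\big(z+\tfrac12d^TH_kd\big)\quad\text{s.t.}\quad \tilde J_i^Td-r_i\le z\ \ (0\le i\le m),
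\end{equation}
and set $p_k=-\tilde g^Td_k-\pi_kz_k$.
\item \textit{[Update penalty parameter.]} If
\begin{equation}\label{eq:test}
p_k\le 4E(\pi_k)^2/(\sigma_n\pi_k),
\end{equation}
record $y_{\pi_k}=x_k$ and its value $\tilde v$. In that case, go to Step 7 if $\pi_k=1$; otherwise set $\pi_{k+1}=\pi_k/2$ and $U_{k+1}=R_k-\pi_kr_0/2$, and go to Step 6.
\item \textit{[Line search.]} If
\[
\tilde\phi_{\pi_k}(x_k+\alpha_kd_k)\le R_k-\alpha_kp_k/4+\epsilon_R(\pi_k),
\]
accept the step: $x_{k+1}=x_k+\alpha_kd_k$ and $U_{k+1}=R_k-\alpha_kp_k/4$. Otherwise reject it: $\alpha_{k+1}=\alpha_k/2$ and $U_{k+1}=\infty$.
\item Carry over those of $x_k,\pi_k,\alpha_k$ that were not updated. Increase $k$ by one and go to Step 2.
\item \textit{[Select output.]} For $j=1,2$, return a recorded point $\hat y_j=y_\pi$ that minimizes $B_j(\pi)$, where
\[
B_1(\pi)=E(\pi)+\epsilon_c+\tilde v(y_\pi),\qquad B_2(\pi)=E(\pi)+\pi\big(\epsilon_c+\tilde v(y_\pi)\big).
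\]
\end{enumerate}
\end{algorithm}

The method differs from rSQP in three main ways. First, $r_i$ never overestimates the true gap $v-c_i$, so noise in the constraint values cannot create a false prediction of decrease. Second, the required decreases accumulate in $R_k$, so the noise allowance of the line search is not added again at every step. Third, the penalty parameter runs downward through $\Pi=\{1,2,4,\dots,2^N\}$. A large $\pi$ enforces feasibility but amplifies the noise, and Step 7 selects the best compromise.

\section{Convergence Analysis}

Throughout this section, Assumptions~\ref{as:p} and the following are in force.

\begin{assum}[Algorithm]\label{as:a}
The matrices $H_k$ are symmetric, and $\sigma_nI\preceq H_k\preceq\sigma_1I$ with $\sigma_n>0$.
\end{assum}

The choice of $\pi_0$ gives
\begin{equation}\label{eq:basic}
\frac1{2\nu}<\pi_0\le\frac1\nu,\qquad \epsilon_R(\pi)\le2,\qquad E(\pi)\le2\qquad(\pi\in\Pi).
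\end{equation}
We write $\varphi_k=\phi_{\pi_k}(x_k)$, and let $K$ be the smallest nonnegative integer with $2^K\sigma_n\ge2L$. The index $k$ is dropped when only one iteration is involved.

\subsection{Descent and Termination}

We begin with the subproblem. Let $s_i=v(x_k)-c_i(x_k)\ge0$ for $0\le i\le m$.

\begin{lem}\label{lem:qp}
We have $s_i-4\epsilon_c\le r_i\le s_i$. Problem \eqref{eq:qp} has a unique solution, and it has multipliers $\lambda_0,\dots,\lambda_m\ge0$. With $\lambda=(\lambda_1,\dots,\lambda_m)$,
\[
\sum_{i=0}^m\lambda_i=\pi,\qquad \tilde g+\tilde J\lambda+\pi Hd=0,\qquad p=\pi d^THd+\sum_{i=0}^m\lambda_ir_i .
\]
\end{lem}
\begin{proof}
The first claim follows from $|\tilde v-\tilde c_i-s_i|\le2\epsilon_c$ and $s_i\ge0$. Eliminating $z$ leaves a strongly convex function of $d$, so the solution exists and is unique. Multipliers exist because the constraints are linear. The first two identities express stationarity in $z$ and $d$. Complementarity gives $\pi z=\sum_i\lambda_i(\tilde J_i^Td-r_i)$, and the third identity follows.
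\end{proof}

The next lemma gives decrease of the \emph{exact} merit function, with no additive noise term.

\begin{lem}\label{lem:descent}
If \eqref{eq:test} fails, $0<\alpha\le1$ and $2L\alpha\le\sigma_n$, then
\[
\phi_\pi(x+\alpha d)\le\phi_\pi(x)-\alpha p/4 .
\]
\end{lem}
\begin{proof}
Since $s_i\ge\alpha r_i$,
\begin{align*}
v(x+\alpha d)-v(x)&\le\max_{0\le i\le m}\{-s_i+\alpha J_i^Td\}+\tfrac12L_c\alpha^2\|d\|^2\\
&\le\alpha z+\alpha\epsilon_J\|d\|+\tfrac12L_c\alpha^2\|d\|^2 .
\end{align*}
Combining this with the corresponding bound for $f$, and using $\pi\ge1$, we get
\[
\phi_\pi(x+\alpha d)-\phi_\pi(x)\le-\alpha p+\alpha E(\pi)\|d\|+\tfrac12\pi L\alpha^2\|d\|^2 .
\]
By Lemma~\ref{lem:qp}, $\|d\|^2\le p/(\pi\sigma_n)$, so the last term is at most $\alpha p/4$. The failure of \eqref{eq:test} means $E(\pi)<\frac12\sqrt{\pi\sigma_np}$, so the middle term is at most $\alpha p/2$.
\end{proof}

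\paragraph{Accumulated decrease.}
Set $b_k=\pi_kr_0/2$ if iteration $k$ records a point, $b_k=\alpha_kp_k/4$ if it accepts a step, and $b_k=0$ if it rejects one.

\begin{lem}\label{lem:budget}
At most $K$ steps are rejected. For any iterations $k_1\le k_2$,
\begin{equation}\label{eq:budget}
\varphi_{k_2}\le\varphi_{k_1}+8(K+1),\qquad \sum_{k=k_1}^{k_2}b_k\le\varphi_{k_1}-\flow+8(K+1).
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:basic}, the second entry in the definition of $R_k$ lies in $[\varphi_k,\varphi_k+4]$.

Suppose that $\varphi_k\le R_k$ and $\alpha_k=2^{-K}$. This holds just after the $K$th rejection, or at $k=0$ if $K=0$. If Step 5 is reached, Lemma~\ref{lem:descent} shows that the step is accepted and $\varphi_{k+1}\le U_{k+1}$. If $\pi_k$ is halved, then $r_0\le v(x_k)$ gives $\varphi_{k+1}=\varphi_k-\pi_kv(x_k)/2\le U_{k+1}$. In both cases $\varphi_{k+1}\le R_{k+1}$. By induction, there is no further rejection.

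Next we show that $|R_k-\varphi_k|\le4$ for all $k$. Only the lower bound on $R_k$ needs proof, and it is clear when $U_k=\infty$. If a step is accepted at iteration $k$, the test in Step 5 gives $R_k-b_k\ge\varphi_{k+1}-4$. If a point is recorded, the induction hypothesis gives $R_k-b_k\ge\phi_{\pi_k/2}(x_k)-4$. In both cases $U_{k+1}=R_k-b_k$ if the algorithm continues, which completes the induction. These inequalities also show that $R_k-b_k\ge\flow-4$ at every iteration.

A rejection leaves $\varphi_k$ unchanged, so it increases $R_k$ by at most $8$. At all other iterations $R_{k+1}\le R_k-b_k$. Therefore
\[
R_{k_2}+\sum_{k=k_1}^{k_2-1}b_k\le R_{k_1}+8K\le\varphi_{k_1}+4+8K .
\]
Inserting $R_{k_2}\ge\varphi_{k_2}-4$ gives the first inequality in \eqref{eq:budget}. Inserting $R_{k_2}\ge b_{k_2}+\flow-4$ gives the second.
\end{proof}

\begin{lem}\label{lem:count}
For each $\pi\in\Pi$, the point $y_\pi$ is recorded within
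\[
K+N+1+\frac{2^K\sigma_n\,[\varphi_0-\flow+8(K+1)]}{\epsilon_JE(\pi)}
\]
iterations. In particular, Algorithm~\ref{alg} terminates.
\end{lem}
\begin{proof}
At most $K+N+1$ iterations reject a step or record a point. An accepted step with $\pi_k\ge\pi$ has
\[
b_k>\frac{2^{-K}E(\pi_k)^2}{\sigma_n\pi_k}\ge\frac{2^{-K}\epsilon_JE(\pi)}{\sigma_n}.
\]
Now apply \eqref{eq:budget} with $k_1=0$.
\end{proof}

\paragraph{The recorded points.}
Define $\kappa=1+2\sqrt{\sigma_1/\sigma_n}$, $\bar G=G+2\kappa$, and
\begin{equation}\label{eq:Gamma}
\Gamma(\pi)=4\pi\epsilon_c+\frac{4E(\pi)^2}{\sigma_n\pi}\ \le\ 4\pi\epsilon_c+\frac{8E(\pi)}{\sigma_n}\ \le\ 4+\frac{16}{\sigma_n}.
\end{equation}

\begin{lem}\label{lem:record}
Let $\lambda$ be the QP multiplier at the iteration that records $y_\pi$. Then $\|\lambda\|_1\le\pi$, and the exact functions at $y_\pi$ satisfy
\begin{equation}\label{eq:record}
\|g+J\lambda\|\le\kappa E(\pi),\qquad \|J\lambda\|\le\bar G,\qquad \pi v-\lambda^Tc\le\Gamma(\pi).
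\end{equation}
Moreover, $\chi_j(y_\pi)\le C_0B_j(\pi)$ for $j=1,2$, where $C_0$ depends only on $\sigma_1$ and $\sigma_n$.
\end{lem}
\begin{proof}
Lemma~\ref{lem:qp} and \eqref{eq:test} give
\[
\|\tilde g+\tilde J\lambda\|=\pi\|Hd\|\le\sqrt{\pi\sigma_1p}\le(\kappa-1)E(\pi).
\]
Passing to exact derivatives adds at most $E(\pi)$. This proves the first inequality, and the second follows from $E(\pi)\le2$. For the third,
\[
\pi v-\lambda^Tc=\sum_{i=0}^m\lambda_is_i\le4\pi\epsilon_c+p\le\Gamma(\pi).
\]
If $c_i\ge0$, then $|\min\{\lambda_i,-c_i\}|\le v$. If $c_i<0$, then $-c_i\le r_i+4\epsilon_c$, and so
\[
0\le\min\{\lambda_i,-c_i\}\le\sqrt{\lambda_ir_i}+4\epsilon_c\le\sqrt p+4\epsilon_c\le2E(\pi)/\sqrt{\sigma_n}+4\epsilon_c .
\]
Also $\lambda^T[-c]_+\le\sum_i\lambda_is_i\le\Gamma(\pi)$ and $(1+\|\lambda\|_1)v\le2\pi v$. The bounds on $\chi_j$ now follow from \eqref{eq:Gamma} and $v\le\tilde v+\epsilon_c$.
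\end{proof}

Thus the quantities in Step 7 are computable certificates for the true KKT errors.

\subsection{Feasibility}

The first recorded point is stationary for the violation up to the noise in the constraints. The bound is linear in the noise, whereas \cite[Theorem 3.8]{OB} has a square root. It also does not involve the noise in the objective.

\begin{thm}\label{thm:feas}
For every $x_0$, the point $y_{\pi_0}$ is recorded in $O(\epsilon_J^{-2})$ iterations, and
\[
\psi_v(y_{\pi_0})\le C_v(\epsilon_c+\epsilon_J),\qquad C_v=2\big(4+16/\sigma_n+\Delta\bar G\big).
\]
\end{thm}
\begin{proof}
Let $\mu=\lambda/\pi_0$. For $\|d\|\le\Delta$, \eqref{eq:record} gives
\[
\max_{0\le i\le m}\{c_i+J_i^Td\}\ge\mu^T(c+J^Td)\ge v-\frac{\Gamma(\pi_0)+\Delta\bar G}{\pi_0}.
\]
The bound follows from \eqref{eq:basic} and \eqref{eq:Gamma}. The iteration count follows from Lemma~\ref{lem:count}, since $\varphi_0=f(x_0)+\pi_0v(x_0)$ and $E(\pi_0)\ge\pi_0\epsilon_J$.
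\end{proof}

\subsection{Optimality}

Let $D$ be any number with
\begin{equation}\label{eq:D}
D\ge\min\{\phi_{\pi_0}(x_0),\ \phi_{\pi_0}(y_{\pi_0})\}-\flow .
\end{equation}
If $v(x_0)\le\nu$, we may take $D=f(x_0)-\flow+1$. For other starting points, Theorem~\ref{thm:feas} leaves two possibilities. If $v(y_{\pi_0})\le2C_v\nu$, we may take $D=f(y_{\pi_0})-\flow+2C_v$. Otherwise $y_{\pi_0}$ is an infeasible stationary point up to noise, an outcome that a local method cannot exclude.

\paragraph{Penalty parameter.}
Halving $\pi$ lowers the merit function by $\pi v/2$. These decreases have a bounded sum, and this fact takes the place of a bound on the multipliers.

\begin{lem}\label{lem:sum}
We have $\sum_{\pi\in\Pi}\pi v(y_\pi)\le S:=2D+16K+24$.
\end{lem}
\begin{proof}
If iteration $k$ records $y_\pi$, then $\pi v(y_\pi)\le2b_k+4\pi\epsilon_c$ by Lemma~\ref{lem:qp}. Also $\sum_{\pi\in\Pi}4\pi\epsilon_c\le8\pi_0\epsilon_c\le8$. Apply \eqref{eq:budget}, taking for $k_1$ either $0$ or the iteration that records $y_{\pi_0}$.
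\end{proof}

For $P\ge1$, let $\pi(P)$ be the smallest element of $\Pi$ that is at least $P$, or $\pi_0$ if there is none. By Lemma~\ref{lem:sum} and \eqref{eq:basic}, the value $\pi=\pi(P)$ satisfies
\begin{equation}\label{eq:select}
\pi\le2P,\qquad\text{and either}\quad\pi\ge P\quad\text{or}\quad v(y_\pi)\le2S\nu .
\end{equation}

\begin{lem}\label{lem:profile}
Let $\omega$ be a profile up to level $\bar v$, and let $\omega(t)>0$. Put $P=\max\{2\bar G,S/\bar v\}/\omega(t)$ and $\pi=\pi(P)$. Then
\[
v(y_\pi)\le t+2\Gamma(\pi)/\pi+2S\nu .
\]
\end{lem}
\begin{proof}
Suppose not. Then $\pi\ge P$ by \eqref{eq:select}, so $t<v(y_\pi)\le S/\pi\le\bar v$. By \eqref{eq:record}, the vector $\mu=\lambda/\pi$ satisfies $\mu^Tc\ge v-\Gamma(\pi)/\pi\ge v/2$. Hence $\mu\in M(y_\pi)$, and
\[
\omega(t)\le\|J\mu\|\le\bar G/\pi\le\omega(t)/2,
\]
which is a contradiction.
\end{proof}

\paragraph{Critical regions for optimality.}
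We can now state the main upper bound.

\begin{thm}\label{thm:opt}
Suppose Assumptions~\ref{as:p} and \ref{as:a} hold. Let $\omega$ be any profile up to level $\bar v$, possibly $\omega\equiv0$, and let $D$ satisfy \eqref{eq:D}. Then Algorithm~\ref{alg} terminates, and
\begin{align}
\chi_1(\hat y_1)&\le C\big[\epsilon_g+\epsilon_c+A_1(\epsilon_J)\big],\label{eq:main1}\\
\chi_2(\hat y_2)&\le C\big[\epsilon_g+A_2(\epsilon_c+\epsilon_J)\big].\label{eq:main2}
\end{align}
The constant $C$ depends only on $G,L,\sigma_1,\sigma_n,\bar v$ and $D$. If $v(x_0)\le\nu$, then $D=f(x_0)-\flow+1$ is admissible and the whole run takes $O(\epsilon_J^{-2})$ iterations.
\end{thm}
\begin{proof}
The last statement follows from $\pi_0\nu\le1$ and Lemma~\ref{lem:count}. By Lemma~\ref{lem:record} and Step 7, it suffices to exhibit a suitable $\pi\in\Pi$ for each entry in the definitions of $A_1$ and $A_2$. We use
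\[
B_1(\pi)\le E(\pi)+2\epsilon_c+v(y_\pi),\qquad B_2(\pi)\le\epsilon_g+2\pi\nu+\pi v(y_\pi),
\]
and allow $C$ to change from line to line.

First let $\omega(t)>0$ and take $\pi$ from Lemma~\ref{lem:profile}, so that $\pi\le C/\omega(t)$. That lemma, \eqref{eq:Gamma} and $\nu\le\epsilon_c+\pi\epsilon_J$ give
\begin{align*}
B_1(\pi)&\le C(\epsilon_g+\epsilon_c+t+\pi\epsilon_J)\le C\Big(\epsilon_g+\epsilon_c+t+\frac{\epsilon_J}{\omega(t)}\Big),\\
B_2(\pi)&\le C\big(\epsilon_g+\pi(t+\nu)\big)\le C\Big(\epsilon_g+\frac{t+\nu}{\omega(t)}\Big).
\end{align*}

Next take $\pi=\pi(\epsilon_J^{-1/2})$. By \eqref{eq:select} and Lemma~\ref{lem:sum}, we have $\pi\epsilon_J\le2\sqrt{\epsilon_J}$ and $v(y_\pi)\le S\sqrt{\epsilon_J}+2S\nu$. Hence $B_1(\pi)\le C(\epsilon_g+\epsilon_c+\sqrt{\epsilon_J})$. This proves \eqref{eq:main1}.

Finally, more than $\frac12\log_2(1/\nu)$ elements of $\Pi$ are at most $\nu^{-1/2}$. By Lemma~\ref{lem:sum}, one of them has $\pi v(y_\pi)\le2S/\log_2(1/\nu)$. For this element, $\pi\nu\le\sqrt\nu\le2/\log_2(1/\nu)$. Therefore
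\[
B_2(\pi)\le\epsilon_g+\frac{2S+4}{\log_2(1/\nu)},
\]
which proves \eqref{eq:main2}.
\end{proof}

\begin{cor}\label{cor:power}
Let the problem have exponent $\theta$ up to level $\bar v$. Suppose either that $x_0$ is feasible, or that $v(x_0)<\bar v$ and $f$ is bounded above on $\{v\le\bar v\}$. Then, as $\nu\to0$,
\[
\chi_1(\hat y_1)=O\big(\epsilon_g+\epsilon_c+\epsilon_J^{1/(1+\theta)}\big),\qquad
\chi_2(\hat y_2)=O\big(\epsilon_g+(\epsilon_c+\epsilon_J)^{1-\theta}\big).
\]
\end{cor}
\begin{proof}
By \eqref{eq:power}, we only need to bound $D$ in the second case. Let $y=y_{\pi_0}$. The first inequality in \eqref{eq:budget} gives $v(y)\le v(x_0)+O(\nu)\le\bar v$ for small $\nu$. So $f(y)$ is bounded, and it remains to bound $\pi_0v(y)$.

If $\pi_0v(y)\le2\Gamma(\pi_0)$, use \eqref{eq:Gamma}. Otherwise $\lambda/\pi_0\in M(y)$, and $\gamma\min\{v(y),1\}^\theta\le\bar G/\pi_0$. For small $\nu$ this forces $v(y)<1$, and hence $\pi_0v(y)\le\pi_0v(y)^\theta\le\bar G/\gamma$.
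\end{proof}

\paragraph{The optimality measure of Oztoprak and Byrd.}
For $H\succeq\sigma_nI$, let
\begin{equation}\label{eq:psio}
\psi_o(x;H)=-\min_d\big\{g^Td+\tfrac12d^THd:\ c+J^Td\le(v-\psi_v)\mathbf 1\big\},
\end{equation}
and let $\psi_o(x)=\psi_o(x;\sigma_nI)$.

\begin{cor}\label{cor:psio}
For every $x_0$ and every $\pi\in\Pi$,
\[
\psi_o(y_\pi)+\pi\psi_v(y_\pi)\le Q:=4\pi\epsilon_c+\frac{8+\kappa^2}{2\sigma_n}(\epsilon_g+\pi\epsilon_J)^2 .
\]
If, for some $H\succeq\sigma_nI$, problem \eqref{eq:psio} at $y_\pi$ has a multiplier $\bar\lambda$ with $\|\bar\lambda\|_1\le\pi/2$, then also $|\psi_o(y_\pi)|\le Q$ and $\pi\psi_v(y_\pi)\le2Q$.
\end{cor}
\begin{proof}
For $d$ feasible in \eqref{eq:psio} and $\lambda$ as in Lemma~\ref{lem:record},
\begin{align*}
g^Td+\tfrac{\sigma_n}2\|d\|^2&\ge(g+J\lambda)^Td+\tfrac{\sigma_n}2\|d\|^2+\lambda^Tc-\pi(v-\psi_v)\\
&\ge-\frac{\kappa^2E(\pi)^2}{2\sigma_n}-\Gamma(\pi)+\pi\psi_v .
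\end{align*}
This gives the first claim. The minimum in \eqref{eq:psio} is at most the value of its Lagrangian at $d=0$, which is at most $\|\bar\lambda\|_1\psi_v$. Hence $\psi_o(y_\pi)\ge\psi_o(y_\pi;H)\ge-\frac\pi2\psi_v(y_\pi)$, and the second claim follows.
\end{proof}

With bounded multipliers, a fixed $\pi$ therefore gives $O(\epsilon_c+\epsilon_g^2+\epsilon_J^2)$. The corresponding bound in \cite[Theorem 3.21]{OB} is $O(\epsilon_f+\epsilon_c+\epsilon_g+\epsilon_J)$.

\subsection{Discussion of Regularity}\label{sec:reg}

Many problems have an exponent, including problems whose minimizers have no multipliers. Part (c) below adapts the usual curve selection proof of the \L ojasiewicz inequality.

\begin{lem}\label{lem:classes}
In each of the following cases the problem has an exponent up to some level $\bar v>0$.
\begin{enumerate}
\item[(a)] The set $\{v\le v_0\}$ is compact for some $v_0>0$, and MFCQ holds at all feasible points. Here $\theta=0$.
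\item[(b)] The $c_i$ are convex, the feasible set $X$ is nonempty, and there are $\beta>0$ and $\theta\in[0,1)$ with $\operatorname{dist}(x,X)\le\beta v(x)^{1-\theta}$ whenever $v(x)\le\bar v$. Here the exponent is $\theta$.
\item[(c)] The set $\{v\le v_0\}$ is compact for some $v_0>0$, and the $c_i$ are real analytic.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Otherwise there is a sequence of pairs $(x,\mu)$ with $0<v(x)\to0$, $\mu\in M(x)$ and $J(x)\mu\to0$. Each has $\|\mu\|_1\ge\frac12$. A limit point consists of a feasible $x$ and a nonzero $\mu\ge0$ with $\mu^Tc(x)\ge0$ and $J(x)\mu=0$. Then $\mu$ is supported on active constraints, contrary to MFCQ.

(b) Let $x'$ be the projection of $x$ onto $X$. For $\mu\in M(x)$, convexity gives
\[
0\ge\mu^Tc(x')\ge v(x)/2-\|J(x)\mu\|\,\|x-x'\|.
\]
Hence $\|J(x)\mu\|\ge v(x)^\theta/(2\beta)$.

(c) We use three standard properties of globally subanalytic sets \cite{DM}. Such subsets of $\R$ are finite unions of points and intervals. A globally subanalytic family of nonempty sets has a globally subanalytic selection. A bounded globally subanalytic function of $t>0$ is, near $0$, a convergent power series in $t^{1/q}$ for some integer $q\ge1$.

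For $0<t\le v_0$, the compact sets $W_t=\{(x,\mu):v(x)=t,\ \mu\in M(x)\}$ form a globally subanalytic family. If they are empty for all small $t$, there is nothing to prove. Otherwise they are nonempty for all small $t$, and we select a minimizer $(x(t),\mu(t))$ of $\|J(x)\mu\|$ over $W_t$. For a suitable $q$, the curve $\bar x(s)=x(s^q)$ extends analytically to $s=0$.

The analytic functions $u_i(s)=c_i(\bar x(s))$ satisfy $u_i(s)\le s^q$. If $u_i$ has a leading term $as^l$ with $l<q$, then $a<0$, so $su_i'-qu_i>0$ for small $s>0$. Otherwise $su_i'-qu_i=O(s^{q+1})$. Weighting by $\mu_i(s^q)$ and summing, we obtain
\[
s\,\bar x'(s)^TJ(\bar x(s))\mu(s^q)\ge\tfrac q2s^q-O(s^{q+1}).
\]
Since $\bar x'$ is bounded, $\|J\mu\|\ge\gamma s^{q-1}=\gamma t^{1-1/q}$ on $W_t$ for some $\gamma>0$ and all small $t$.
\end{proof}

\paragraph{Example.}
Theorem~\ref{thm:opt} does not hold for rSQP. Take $f(x)=-\sin x$, $c(x)=-x^2$ and $x_0=0$. Let all evaluations be exact except $\tilde J(0)=\epsilon_J$. The rSQP subproblem is to minimize $-d+\frac12Hd^2$ subject to $\epsilon_Jd\le0$, and its solution is $d=0$. So rSQP never leaves the origin, where $\chi_1=\chi_2=1$, however small $\epsilon_J$ is. On the other hand, every point is feasible, so $\omega\equiv1$ is a profile. Algorithm~\ref{alg} therefore attains errors $O(\epsilon_J)$.

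\section{Lower Bounds}

We now show that the functions $A_1$ and $A_2$ are limits for every method. Fix $n\ge2$ and a nondecreasing $\omega:(0,\infty)\to[0,1]$. Let $\mathcal P(\omega)$ be the class of twice continuously differentiable problems, with any number of constraints, that satisfy
\[
L_f,L_c,G\le1,\qquad c(0)\le0,\qquad f(0)-\inf f\le2,
\]
and have profile $\omega$ up to level $\infty$.

A \emph{method} is a deterministic or randomized procedure that knows $\omega$ and the noise levels, makes any finite number of evaluations, and returns a point. Let $\chi_j^*$ be the infimum, over all methods, of the worst expected value of $\chi_j$ at the output. The worst case is taken over $\mathcal P(\omega)$ and all admissible noise. Since derivatives can also be estimated from function values, the effective derivative errors are
\[
\eta_g=\min\{\epsilon_g,\sqrt{\epsilon_f}\},\qquad \eta=\min\{\epsilon_J,\sqrt{\epsilon_c}\}.
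\]
In this section all four noise levels lie in $(0,\frac1{64}]$.

\paragraph{Indistinguishable problems.}
Denote the first two coordinates of $x$ by $\xi$ and $\zeta$. Let $F(\xi)=-\xi$ for $\xi\le1$, and $F(\xi)=-1-\tanh(\xi-1)$ for $\xi\ge1$. We consider
\begin{equation}\label{eq:family}
f(x)=F(\xi),\qquad c_i(x)=\ell_i(\xi)+w(\zeta)\quad(1\le i\le m),
\end{equation}
where $\ell_i$ is affine with slope $a_i>0$ and $\ell_i(0)\le0$. The function $w$ is taken from one of two pairs:
\begin{itemize}
\item the \emph{shift pair} $w\equiv0$ and $w\equiv-\epsilon_c$;
\item the \emph{wave pair} $w=\frac12\eta^2(\sin(\zeta/\eta)-1)$ and $w=\frac12\eta^2(\cos(\zeta/\eta)-1)$.
\end{itemize}
In all cases $-\epsilon_c\le w\le0$, $|w'|\le\epsilon_J$ and $|w''|\le1$. Hence the exact evaluations for $w\equiv0$ are admissible noisy evaluations for both members of either pair.

At each $x$, one member of the shift pair has $|\max_{i\ge1}c_i(x)|\ge\epsilon_c/2$. Likewise, one member of the wave pair has $|w'(\zeta)|\ge\eta/3$. We call such a member \emph{unfavorable} at $x$.

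To show that \eqref{eq:family} belongs to $\mathcal P(\omega)$, only the profile has to be checked. Let $V=\max_i\ell_i$, and let $\bar a(t)$ be the right derivative of $V$ at the point where $V=t$.

\begin{lem}\label{lem:slope}
For \eqref{eq:family}, if $v=v(x)>0$ and $\mu\in M(x)$, then $\|J(x)\mu\|\ge\frac13\bar a(v/4)$.
\end{lem}
\begin{proof}
Choose $\xi'<\xi$ with $V(\xi')+w(\zeta)=v/4$. Replacing $\xi$ by $\xi'$ lowers $\mu^Tc$ from at least $v/2$ to at most $v/4$. Thus $(\xi-\xi')\sum_i\mu_ia_i\ge v/4$. By convexity and $w\le0$,
\[
3v/4=V(\xi)-V(\xi')\ge\bar a(v/4)(\xi-\xi').
\]
Therefore $\|J\mu\|\ge\sum_i\mu_ia_i\ge\bar a(v/4)/3$.
\end{proof}

\begin{thm}\label{thm:minimax}
For every $\omega$ and all noise levels in $(0,\frac1{64}]$,
\[
\chi_1^*=\Theta\big(\eta_g+\epsilon_c+A_1(\eta)\big),\qquad
\chi_2^*=\Theta\big(\eta_g+A_2(\epsilon_c+\eta)\big).
\]
The constants in the lower bounds are absolute. Those in the upper bounds depend only on $n$, and are absolute if $\epsilon_g^2\le\epsilon_f$ and $\epsilon_J^2\le\epsilon_c$.
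\end{thm}
\begin{proof}
\emph{Upper bounds.} Central differences with step $\sqrt{2\epsilon_f}$ estimate each entry of $g$ with error at most $\sqrt{2\epsilon_f}$. The same holds for $J_i$, with $\epsilon_c$ in place of $\epsilon_f$. By using whichever derivatives have the smaller error bound, we obtain the levels
\[
\min\{\epsilon_g,\sqrt{2n\epsilon_f}\}\in[\eta_g,\sqrt{2n}\,\eta_g],\qquad
\min\{\epsilon_J,\sqrt{2n\epsilon_c}\}\in[\eta,\sqrt{2n}\,\eta].
\]
These equal $\eta_g$ and $\eta$ when $\epsilon_g^2\le\epsilon_f$ and $\epsilon_J^2\le\epsilon_c$. Apply Theorem~\ref{thm:opt} with $x_0=0$ and $H_k=I$, and use \eqref{eq:A}.

\medskip
\emph{Plan for the lower bounds.} It suffices to treat each term separately. For each we give two indistinguishable problems in $\mathcal P(\omega)$ such that, at every $x$, one of them has $\chi_j(x)\ge\rho$. Every method then has expected error at least $\rho/2$ on one of the two.

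For \eqref{eq:family} we argue by contradiction. Suppose $\chi_j(x)<\rho\le\frac12$ for the member that is unfavorable at $x$. Let $\lambda$ give a value below $\rho$ in the definition of $\chi_j$. Then $v(x)<\rho$. If $\xi\le1$, the first two components of $g+J\lambda$ give
\begin{equation}\label{eq:two}
\sum_i\lambda_ia_i>\tfrac12,\qquad \|\lambda\|_1|w'(\zeta)|<\rho .
\end{equation}

\emph{The term $\eta_g$.} Take $c\equiv-1$, and either $f=\eta_g^2\sin(\zeta/\eta_g)$ or $f=\eta_g^2\cos(\zeta/\eta_g)$. Both problems admit the evaluations $\tilde f=0$ and $\tilde g=0$. At each $x$, one of them has $\chi_j(x)\ge\|g(x)\|\ge\eta_g/2$ for $j=1,2$.

\medskip
\emph{The term $\epsilon_c$ in $\chi_1^*$.} Take $m=1$, $\ell_1=3\xi$, the shift pair, and $\rho=\epsilon_c/2$. By Lemma~\ref{lem:slope}, both problems are in $\mathcal P(\omega)$. Since $v<\rho$, we have $\xi\le1$, and \eqref{eq:two} gives $\lambda_1>\frac16$. With $|c_1|\ge\rho$, this yields $|\min\{\lambda_1,-c_1\}|\ge\rho$, a contradiction.

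\medskip
\emph{The term $A=A_1(\eta)$.} Here $\eta\le A\le\sqrt\eta$. Set $a_1=6\eta/A\le6$ and $\xi_0=A/(8a_1)\le\frac1{48}$. Use the wave pair with
\[
\ell_1=a_1\xi,\qquad \ell_2=6(\xi-\xi_0)+A/8,\qquad \rho=A/500 .
\]
The two lines meet at height $A/8$. If $v\ge A/2$, Lemma~\ref{lem:slope} gives $\|J\mu\|\ge2$. If $v<A/2$, it gives $\|J\mu\|\ge2\eta/A$. This is at least $\omega(v)$, because $v+\eta/\omega(v)\ge A$. So both problems are in $\mathcal P(\omega)$.

From $v<\rho$ we get $a_1\xi<\rho+\eta^2\le A/32$, that is, $\xi<\xi_0/4$. By \eqref{eq:two}, $\|\lambda\|_1<3\rho/\eta$. Hence $a_1\lambda_1<18\rho/A<\frac14$, and so $\lambda_2>\frac1{24}$. The two bounds on $\lambda$ imply $\eta<72\rho$. It follows that $a_1<1$ and $\xi_0>A/8$. Consequently
\[
c_2(x)\le-\tfrac92\xi_0+A/8<-A/4 .
\]
Thus $\min\{\lambda_2,-c_2\}>\rho$, a contradiction.

\medskip
\emph{The term $A=A_2(\delta)$, where $\delta=\epsilon_c+\eta$.} Use the wave pair if $\eta\ge\delta/2$, and the shift pair otherwise. Set $h=A/24$, $\rho=h/48$, and
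\[
a_i=2^{i-1}\delta/h,\qquad \ell_i=a_i\big(\xi-(i-2)h\big)-\delta\qquad(1\le i\le m),
\]
where $m$ is the first index with $a_m\ge3$. Then $\ell_i(0)\le0$. The lines $\ell_i$ and $\ell_{i+1}$ meet at $\xi=ih$, at height $2a_ih-\delta$. Hence $\bar a(t)\ge\min\{3,(t+\delta)/(2h)\}$. By Lemma~\ref{lem:slope} and the definition of $A_2$,
\[
\|J\mu\|\ge\min\{1,(v+\delta)/A\}\ge\omega(v).
\]
So both problems are in $\mathcal P(\omega)$.

If $m\ge2$, then $a_{m-1}<3$ gives $m-2\le\log_2(1/\delta)$. Since $A\le1/\log_2(1/\delta)$, we have $(m-2)h\le\frac1{24}$ in all cases. Thus $c_m>1$ for $\xi\ge1$, and $v<\rho$ implies $\xi\le1$.

We have $a_1h=\delta$, and $2\ell_{i-1}-\ell_i=a_ih-\delta$ for $i\ge2$. Since $w\ge-\delta$, it follows that
\begin{equation}\label{eq:key}
a_ih\le2v+[-c_i]_++2\delta\qquad(1\le i\le m).
\end{equation}
Multiply by $\lambda_i$, sum, and use \eqref{eq:two}. This gives $h/2<2\rho+2\delta\|\lambda\|_1$, so $\delta\|\lambda\|_1>h/8$.

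For the wave pair, \eqref{eq:two} now gives $\rho>\delta\|\lambda\|_1/6>\rho$. For the shift pair, either $v\ge\epsilon_c/2$ or $-c_i\ge\epsilon_c/2$ for all $i\ge1$. Hence
\[
\rho>\|\lambda\|_1v+\lambda^T[-c]_+\ge\delta\|\lambda\|_1/4>\rho .
\]
In both cases we have a contradiction.
\end{proof}

\paragraph{Example.}
The last construction uses $O(\log(1/\delta))$ constraints. For $\omega\equiv0$, one nonlinear constraint is enough. Let $h=1/(2\ln(1/\delta))$ and
\[
\ell_1(\xi)=h^2\ln\big(1+e^{(\xi-1/2)/h}\big)-\delta .
\]
Then $\ell_1(0)\le0$ and $0\le\ell_1''\le\frac14$. The inequality $u/(1+u)\le\ln(1+u)$ gives $h\ell_1'\le\ell_1+\delta$. So \eqref{eq:key} holds with $\ell_1'(\xi)$ in place of $a_1$. For $\xi\ge1$ and small $\delta$, we have $c_1\ge h/2-2\delta>h/48$. The rest of the argument is unchanged. The logarithmic limit therefore holds already for $m=1$, where $\chi_2$ is the familiar KKT residual.

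\paragraph{Unknown noise levels.}
Algorithm~\ref{alg} uses the noise levels to decide when to stop. If they are unknown, the same accuracy is still attained infinitely often, which is the type of guarantee given in \cite{OB}. It cannot be attained at all late iterates.

\begin{cor}
\begin{enumerate}
\item[(a)] There is a procedure that uses no noise levels and, from a feasible start, generates infinitely many iterates satisfying the bound in \eqref{eq:main1} and infinitely many satisfying the bound in \eqref{eq:main2}, with $2C$ in place of $C$.
\item[(b)] Let $\omega(t)=\min\{1,\sqrt{t/2}\}$, let $j\in\{1,2\}$, and let all noise levels equal $\epsilon$. No deterministic procedure that is not given $\epsilon$ can guarantee $\limsup_k\chi_j(x_k)\le\beta(\epsilon)$ on $\mathcal P(\omega)$, where $\beta(\epsilon)\to0$ as $\epsilon\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Consider tuples consisting of an iteration limit and four guessed levels from $\{2^{-6},2^{-7},\dots\}$. List them so that each occurs infinitely often, and run Algorithm~\ref{alg} from $x_0$ for each in turn. Some guess overestimates every true level by a factor in $[1,2]$. For this guess and a sufficiently large limit, the run terminates by Lemma~\ref{lem:count}. Theorem~\ref{thm:opt} and \eqref{eq:A} then apply.

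(b) Let $f=F(\xi)$ and $c=\xi^2/2+w(\zeta)$, with $w\equiv0$ or $w$ from the wave pair. If $v>0$ and $\mu\in M(x)$, then $\mu\ge\frac12$ and $|\xi|\ge\sqrt{2v}$. So these problems are in $\mathcal P(\omega)$. Give the procedure the exact evaluations for $w\equiv0$. They are admissible for every $\epsilon$, so the guarantee implies $\xi_k\to0$.

Now fix $\epsilon$. One member of the wave pair has $|w'(\zeta_k)|\ge\eta/3$ for infinitely many $k$. Along these iterates, the distance from $g=(-1,0)$ to the line spanned by $(\xi_k,w'(\zeta_k))$ tends to one. Hence $\beta(\epsilon)\ge1$ for every $\epsilon$, a contradiction.
\end{proof}

\section{Conclusions}

Critical regions for optimality exist without any regularity condition, and their smallest possible size is given by $A_1$ and $A_2$. Degeneracy has an unavoidable cost. It raises the natural KKT residual from order $\epsilon$ to as much as $\sqrt\epsilon$, and the weighted residual to as much as $1/\log(1/\epsilon)$. A single SQP method with a finite stopping rule attains these limits without knowing how degenerate the problem is.

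The optimality proved here concerns accuracy; we do not claim that the iteration counts are optimal. From an infeasible start the method may end at an approximate infeasible stationary point. Its practical performance has not been tested.

\end{document}
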